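\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,mathrsfs,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cv}{\mathcal{V}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cap}{}
\allowdisplaybreaks
\title{Symmetric PIR with Partially Replicated Message-Specific Randomness: Exact Capacity on Regular Uniform Hypergraphs and a Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetric private information retrieval (SPIR) needs randomness that the servers share and the user does not know. We ask how widely this randomness must be replicated when the messages are themselves only partially replicated. Each message is stored on a subset of $N$ servers, up to $T$ of which may collude. Each message has its own independent keys, and each key is held by $t$ of the servers that store the message. An undesired message must stay secret even if the other messages and their keys are disclosed. The graph-replicated setting of Meel and Ulukus is the case of two replicas, $t=2$ and $T=1$. For every regular storage hypergraph with $s$ replicas per message, and all $2\leq t\leq s$ and $1\leq T<s$, we prove that the capacity is $\frac{s-\lambda}{N}$, where $\lambda=T\binom{s}{t}/\big(\binom{s}{t}-\binom{s-T}{t}\big)$. The minimum randomness per message symbol is $\frac{\lambda}{s-\lambda}$. Without collusion, the capacity is $\frac{s}{N}(1-\frac1t)$, a product of one factor for message replication and one for randomness replication. The scheme rests on a code, built from a Koszul map, that is optimal on all sets of $s$ servers simultaneously. On an arbitrary hypergraph with more than $T$ replicas per message, we show that limiting each key to $t$ servers costs at most a fraction $\frac1t$ of the capacity, and that this fraction is sharp. Finally, for $T=1$ and fixed $2\leq t\leq s$, we prove a dichotomy over all $s$-uniform hypergraphs: the capacity is given by a linear program if $t\geq s-1$, and is NP-hard to compute if $t\leq s-2$. All converses hold for nonlinear schemes.
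\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user downloads one message from a set of servers while hiding its index from them. The capacity, i.e., the best ratio of message size to download size, was found for fully replicated databases in \cite{SJ17}. Raviv, Tamo and Yaakobi \cite{RTY} described partial replication by a hypergraph, whose vertices are servers and whose edges are messages. When every edge carries many messages, the capacity is given by a linear program, which was proposed as a bound by Jia and Jafar \cite{JJ19} and shown to be tight by Jia and Jia \cite{JJ23}.

Symmetric PIR (SPIR) \cite{gertner} also forbids the user from learning anything about the other messages. This requires common randomness at the servers. The SPIR capacity is known for non-colluding servers \cite{SJspir}, for $T$ colluding servers \cite{WS} and for arbitrary collusion patterns \cite{CLK}. In all three results, every server holds both the whole database and the whole common randomness.

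Meel and Ulukus \cite{MU} made the placement of the randomness part of the problem. In their first setting, each message is stored on the two ends of an edge of a graph, together with its own key. They proved that the capacity is $\frac1N$ for paths and regular graphs. In their second setting, all servers hold all the randomness. They closed by asking how the replication of randomness interacts with the replication of messages. Within their first setting, graphs cannot show this interaction, since a key shared among the two holders of a message must be given to both. The two replication factors separate on hypergraphs.

In this paper, we let a message have $s$ replicas, and let each of its keys be held by only $t$ of these $s$ servers. The case $t=2$ is that of pairwise keys. We retain the message-specific keys and the database privacy requirement of the first setting of \cite{MU}, and we allow $T$ colluding servers. We prove three results.
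\begin{enumerate}
\item We find the capacity for all $2\leq t\leq s$ and $1\leq T<s$, on every $s$-uniform hypergraph that has a fractional perfect matching. This includes all regular $s$-uniform hypergraphs. We find the minimum randomness on every $s$-uniform hypergraph.
\item On any hypergraph with more than $T$ replicas per message, keys held by $t$ servers retain at least a fraction $1-\frac1t$ of the capacity. In particular, pairwise keys retain at least half.
\item For $T=1$, we determine when the capacity of a general $s$-uniform hypergraph is easy to compute. It is given by a linear program for $t\geq s-1$, and it is NP-hard to compute for $2\leq t\leq s-2$.
\end{enumerate}

The difficulty is that a server sends one answer for all of its messages. The keys of different messages are held by different, overlapping sets of servers, and they must all cancel under one decoder. A generic decoder suffices when $t>s-T$, as in \cite{JJ19,JJ23}. When $t\leq s-T$, the keys can force linear dependencies among small groups of servers, and these must be consistent across all storage sets. Our first result shows that consistency costs nothing on regular uniform hypergraphs. Our third shows that in general it can encode satisfiability.

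Independent keys held by groups of parties are well studied in secure aggregation \cite{ZS,Wan}. The closest result is the secure gradient code of You et al.\ \cite{You}, whose achievable cost contains the same ratio of binomial coefficients as our $\lambda$. There, keys are not tied to the storage sets, and one generic key precoder serves all the data. A precoder of that kind also handles our boundary case $s=N$. For $T=1$, our code is essentially a determinant code of Elyasi and Mohajer \cite{EM}, which was described through exterior algebra in \cite{DLW}. For general $T$, we need a Koszul flattening \cite{LO} to have full rank. We deduce this from the theory of non-commutative rank \cite{FR,IQS}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:results} states the results. Sections~\ref{sec:uniform}, \ref{sec:arbitrary} and \ref{sec:dichotomy} prove the three theorems in turn, and Section~\ref{sec:conclusion} lists what remains open.

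\section{System Model}\label{sec:model}
All random variables take finitely many values, and entropies are in $q$-ary units. For a vector $d$ and an index set $S$, we write $d(S)=\sum_{n\in S}d_n$. We set $\binom{a}{b}=0$ if $a<b$.

The database $\cw=\{W_1,\ldots,W_K\}$ consists of $K\geq2$ independent messages, each uniform on $\F_q^L$. Message $W_k$ is replicated on the servers in $S_k\subseteq[N]$. We view $G=(S_1,\ldots,S_K)$ as a hypergraph, and we allow repeated edges. We call $G$ \emph{$s$-uniform} if $|S_k|=s$ for all $k$. We call it \emph{balanced} if it has a fractional perfect matching, i.e., weights $w_k\geq 0$ with
\begin{align}\label{eq:fpm}
\sum_{k:\,n\in S_k}w_k=1,\qquad n\in[N].
\end{align}
A regular hypergraph, in which all servers store equally many messages, is balanced.

Fix $t\geq2$ and $T\geq1$, and assume $|S_k|>T$ for all $k$. For every $k$ and every $I\subseteq S_k$ of size $\min\{t,|S_k|\}$, the servers in $I$ hold a key $R_{k,I}$. The keys are mutually independent and independent of $\cw$. Their distributions are chosen by the scheme. Randomness needed by fewer servers can be placed inside one of these keys. We write $R_k$ for the collection of keys of $W_k$, and $\cR$ for the collection of all keys.

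The user wants $W_\theta$. It has private randomness $\cq$, independent of $(\cw,\cR)$, and sends server $n$ a query $Q_n^{[\theta]}$ determined by $\theta$ and $\cq$. The answer $A_n^{[\theta]}$ is a fixed function of this query and of the messages and keys at server $n$. The user and the servers follow the scheme. There are three requirements. \emph{User privacy} requires
\begin{align}\label{eq:up}
Q_U^{[\theta]}\sim Q_U^{[1]},\qquad \theta\in[K],\quad U\subseteq[N],\ |U|\leq T.
\end{align}
\emph{Reliability} requires
\begin{align}\label{eq:rel}
H(W_\theta|A_{[N]}^{[\theta]},\cq)=0.
\end{align}
\emph{Database privacy} is defined as in the first setting of \cite{MU}. For every $\mathcal J\subseteq[K]\setminus\{\theta\}$,
\begin{align}\label{eq:dp}
I\big(W_{\mathcal J};A_{[N]}^{[\theta]},\cq,\cR\setminus R_{\mathcal J},\cw\setminus\{W_\theta,W_{\mathcal J}\}\big)=0.
\end{align}

\textit{Capacity:} The rate of a scheme is $L/\sum_{n}H(A_n^{[\theta]})$, which does not depend on $\theta$. The capacity $\mathscr C_{t,T}(G)$ is the supremum of the rates over all $L$ and all schemes. The value $t=N$ puts no restriction on key sharing inside a storage set.

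\textit{Minimum Randomness Ratio:} The randomness ratio of a scheme is $\rho=\max_kH(R_k)/L$. Its infimum over all schemes is denoted by $\rho^*$.

\section{Main Results}\label{sec:results}
For $2\leq t\leq s$ and $1\leq T<s$, define
\begin{align}\label{eq:lambda}
\mu=\binom st-\binom{s-T}{t},\qquad \lambda=\frac{T}{\mu}\binom st.
\end{align}
The ratio $T/\lambda$ is the probability that a random $T$-subset of an $s$-set meets a fixed $t$-subset. This probability exceeds $T/s$, so $T\leq\lambda<s$.

\begin{theorem}\label{thm:main}
Let $2\leq t\leq s$ and $1\leq T<s$, and let $G$ be $s$-uniform. Then $\rho^*=\frac{\lambda}{s-\lambda}$, and a single linear scheme attains both this ratio and the rate $\frac{s-\lambda}{N}$. If $G$ is also balanced, then
\begin{align}\label{eq:capacity}
\mathscr C_{t,T}(G)=\frac{s-\lambda}{N}.
\end{align}
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
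\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Case} & \textbf{Capacity} & $\bm{\rho^*}$\\
\midrule
No collusion, $T=1$ & $\frac sN\left(1-\frac1t\right)$ & $\frac1{t-1}$\\
Pairwise keys, $t=2$ & $\frac sN\cdot\frac{s-T}{2s-T-1}$ & $\frac{s-1}{s-T}$\\
Wide keys, $t>s-T$ & $\frac{s-T}{N}$ & $\frac{T}{s-T}$\\
\bottomrule
\end{tabular}
\caption{Special cases of Theorem~\ref{thm:main} on balanced $s$-uniform hypergraphs.}
\label{tab:cases}
\end{table}

\begin{remark}
The last row of Table~\ref{tab:cases} has the values familiar from earlier work. It gives $\frac1N$ for regular graphs \cite{MU}, and the asymptotic PIR capacity $\frac{s-T}{N}$ of regular uniform storage \cite{JJ19}. For $s=N$ it gives the value $1-\frac TN$ of \cite{SJspir,WS}. We have $\lambda=T$ if and only if $t>s-T$. Hence, on a balanced $s$-uniform hypergraph, $s-T+1$ is exactly the key replication needed to lose no rate. Below this threshold, the system performs as if there were $\lambda>T$ colluders.
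\end{remark}

For an arbitrary hypergraph, let
\begin{align}\label{eq:Dstar}
D^*=\min\big\{d([N]):\ d\geq0,\ d(S_k\setminus U)\geq1\text{ for all }k\text{ and all }|U|\leq T\big\}.
\end{align}
This is the linear program of \cite{JJ19,JJ23}.

\begin{theorem}\label{thm:approx}
For every $t\geq2$, every $T\geq1$ and every $G$ with $\min_k|S_k|>T$,
\begin{align}
\Big(1-\frac1t\Big)\frac1{D^*}\leq\mathscr C_{t,T}(G)\leq\frac1{D^*}.
\end{align}
In particular, $\mathscr C_{t,T}(G)\geq(1-\frac1t)\,\mathscr C_{N,T}(G)$. In this last inequality, no larger factor depending only on $t$ is valid.
\end{theorem}

The next theorem describes the exact capacity when the balance condition is dropped and the servers do not collude.

\begin{theorem}\label{thm:dichotomy}
Let $T=1$, and fix $2\leq t\leq s$.
\begin{enumerate}
\item[(a)] If $t\geq s-1$, then for every $s$-uniform $G$,
\begin{align}\label{eq:lp}
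\frac1{\mathscr C_{t,1}(G)}=\min\Big\{d([N]):\ d\geq0,\ d(S_k)\geq\tfrac t{t-1},\ d(S_k\setminus\{n\})\geq1\ \ \forall k,n\Big\}.
\end{align}
\item[(b)] If $t\leq s-2$, then it is NP-hard to decide, given an $s$-uniform $G$ and a rational number $c$, whether $\mathscr C_{t,1}(G)\geq c$.
\end{enumerate}
\end{theorem}

\begin{remark}
The case $t=s$ of part (a) is included for completeness, and its program is just \eqref{eq:Dstar}. Part (b) starts at four replicas with pairwise keys. Unless $\mathrm P=\mathrm{NP}$, no efficiently computable formula extends \eqref{eq:capacity} to all $4$-uniform hypergraphs.
\end{remark}

\section{SPIR on Uniform Hypergraphs}\label{sec:uniform}
This section proves Theorem~\ref{thm:main}. We first reduce achievability to the design of certain linear maps, and then construct them. The converse follows in Section~\ref{sec:converse}.

\subsection{Achievability Proof}
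We may work over any finite extension $\F$ of $\F_q$ and count in $\F$-symbols, since the extension degree cancels from all ratios. We may even design the linear maps over the algebraic closure of $\F_q$. Their finitely many coefficients then lie in a finite extension, and their ranks are the same over it.

\subsubsection{General Scheme}
The following lemma applies to any hypergraph. It uses the standard masking of queries and answers by the same code, as in \cite{SJspir,MU}.

\begin{lemma}\label{lem:scheme}
Suppose we have linear maps $\Delta_n:\F^{\alpha_n}\to\F^L$ for $n\in[N]$, and
\begin{align}
\Gamma_{k,n}:\bigoplus_I\F^{\beta_{k,I}}\to\F^{\alpha_n},\qquad k\in[K],\ n\in S_k,
\end{align}
where $I$ ranges over the key groups of $W_k$. Suppose that, for every $k$:
\begin{enumerate}
\item[(C1)] $\Gamma_{k,n}$ depends only on the summands with $n\in I$;
\item[(C2)] $\sum_{n\in S_k}\Delta_n\Gamma_{k,n}=0$;
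\item[(C3)] $(\Gamma_{k,n})_{n\in U}$ maps onto $\bigoplus_{n\in U}\F^{\alpha_n}$ whenever $U\subseteq S_k$ and $|U|\leq T$;
\item[(C4)] the images of $\Delta_n$, $n\in S_k$, together span $\F^L$.
\end{enumerate}
Then there is an SPIR scheme of rate at least $L/\sum_n\alpha_n$, with $H(R_k)=\sum_I\beta_{k,I}$.
\end{lemma}

\begin{Proof}
Let $R_{k,I}$ be uniform on $\F^{\beta_{k,I}}$. By (C4), there are maps $\Xi_{k,n}:\F^L\to\F^{\alpha_n}$ such that $\sum_{n\in S_k}\Delta_n\Xi_{k,n}$ is the identity. The user draws independent uniform matrices $\bm H_k:\F^L\to\bigoplus_I\F^{\beta_{k,I}}$, which make up $\cq$. For each $k$ with $n\in S_k$, it sends server $n$ the matrix
\begin{align}
\bm Q_{k,n}=\Gamma_{k,n}\bm H_k+\mathbf 1\{k=\theta\}\,\Xi_{k,n}.
\end{align}
By (C1), the server can compute the answer
\begin{align}
A_n&=\sum_{k:\,n\in S_k}\big(\bm Q_{k,n}W_k+\Gamma_{k,n}R_k\big)\notag\\
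&=\sum_{k:\,n\in S_k}\Gamma_{k,n}(\bm H_kW_k+R_k)+\mathbf 1\{n\in S_\theta\}\,\Xi_{\theta,n}W_\theta.\label{eq:answer}
\end{align}

\textit{Reliability:} By (C2), $\sum_n\Delta_nA_n=W_\theta$.

\textit{User Privacy:} Let $|U|\leq T$. By (C3), $(\bm Q_{k,n})_{n\in U\cap S_k}$ is uniform for every $\theta$. These tuples are independent across $k$, so \eqref{eq:up} holds.

\textit{Database Privacy:} Let $\theta\notin\mathcal J$. By \eqref{eq:answer}, the user's view in \eqref{eq:dp} is a function of $\cq$, of $(W_k,R_k)_{k\notin\mathcal J}$ and of $(\bm H_kW_k+R_k)_{k\in\mathcal J}$. The last tuple is uniform given $\cq$, $\cw$ and $(R_k)_{k\notin\mathcal J}$. Hence the view is independent of $W_{\mathcal J}$.
\end{Proof}

\subsubsection{One Code for All Storage Sets}\label{sec:code}
Here $\F$ is algebraically closed. For a linear space $\cm$ of linear maps and a subspace $Z$ of their domain, let $\cm Z$ be the span of all $M(Z)$ with $M\in\cm$. We use the following known result, which holds in every characteristic.

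\begin{lemma}[{\cite[Theorem 1.5]{IQS}; see also \cite{FR}}]\label{lem:ncrank}
Let $\cm$ be a linear space of $p\times p$ matrices over $\F$ such that $\dim\cm Z\geq\dim Z$ for every subspace $Z\subseteq\F^p$. Then, for some $b\leq p+1$, the space $\cm\otimes\F^{b\times b}$ contains an invertible matrix.
\end{lemma}

Let $E=\F^s$. The Koszul map $\partial:\Lambda^tE\to E\otimes\Lambda^{t-1}E$ is defined by
\begin{align}
\partial(u_1\wedge\cdots\wedge u_t)=\sum_{i=1}^t(-1)^{i-1}u_i\otimes(u_1\wedge\cdots\wedge u_{i-1}\wedge u_{i+1}\wedge\cdots\wedge u_t).
\end{align}
It commutes with the action of $\mathrm{GL}(E)$. For a linear map $\phi:\Lambda^{t-1}E\otimes\F^\beta\to\F^\alpha$, put
\begin{align}
\Psi_\phi=(\mathrm{id}_E\otimes\phi)\circ(\partial\otimes\mathrm{id}):\ \Lambda^tE\otimes\F^\beta\to E\otimes\F^\alpha.
\end{align}

\begin{lemma}\label{lem:koszul}
There is an integer $1\leq b\leq\mu T+1$ such that the following holds with $\alpha=\mu b$ and $\beta=Tb$. For every subspace $E'\subset E$ of codimension $T$, the map
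\begin{align}\label{eq:induced}
\Lambda^tE\otimes\F^\beta\to(E/E')\otimes\F^\alpha
\end{align}
induced by $\Psi_\phi$ is onto for all $\phi$ in a nonempty Zariski-open set.
\end{lemma}

\begin{Proof}
Surjectivity is an open condition on $\phi$. If $\phi$ works for $E'$ and $g\in\mathrm{GL}(E)$, then $\phi\circ(\Lambda^{t-1}g^{-1}\otimes\mathrm{id})$ works for $gE'$. So it suffices to find one $\phi$ for one $E'$. We take $E'$ to be spanned by the basis vectors $e_{T+1},\ldots,e_s$.

Let $X=\Lambda^tE/\Lambda^tE'$ and $Y=E/E'$, so that $\dim X=\mu$ and $\dim Y=T$. For a linear form $\xi$ on $\Lambda^{t-1}E$, the map $(\mathrm{id}\otimes\xi)\circ\partial$ sends $\Lambda^tE'$ into $E'$. It therefore induces a map $M_\xi:X\to Y$. Let $\cm$ be the space of all $M_\xi$.

The maps in $\cm$ have no common nonzero kernel vector. Indeed, an element of $X$ has the form $\omega=\sum_Ic_Ie_I$, where $I$ ranges over the $t$-sets that meet $[T]$ and $e_I$ is the corresponding wedge product. If $u\in I\cap[T]$ and $\xi$ is the coordinate of $e_{I\setminus\{u\}}$, then the $e_u$-coordinate of $M_\xi\omega$ is $\pm c_I$.

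Next, we claim that every subspace $X'\subseteq X$ satisfies
\begin{align}\label{eq:semistable}
\delta(X'):=T\dim X'-\mu\dim\cm X'\leq0.
\end{align}
We use the invariance argument familiar from homogeneous vector bundles \cite{Ram}. We have $\cm(X_1+X_2)=\cm X_1+\cm X_2$ and $\cm(X_1\cap X_2)\subseteq\cm X_1\cap\cm X_2$. Hence
\begin{align}
\delta(X_1+X_2)+\delta(X_1\cap X_2)\geq\delta(X_1)+\delta(X_2).
\end{align}
It follows that a sum of maximizers of $\delta$ is a maximizer, so there is a unique largest maximizer $X^*$. Any $g\in\mathrm{GL}(E)$ with $gE'=E'$ acts on $X$ and on $Y$, and satisfies $\cm(gX')=g(\cm X')$. Such a $g$ preserves $\delta$, hence $X^*$, hence $\cm X^*$. These elements induce all of $\mathrm{GL}(Y)$ on $Y$, so $\cm X^*$ is $Y$ or $0$. In the first case, $\delta(X^*)\leq T\mu-\mu T=0$. In the second case, $X^*=0$ by the previous paragraph. This proves \eqref{eq:semistable}.

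Now consider $\widetilde\cm=\cm\otimes\mathrm{Hom}(\F^T,\F^\mu)$. Its elements map $X\otimes\F^T$ to $Y\otimes\F^\mu$, and both spaces have dimension $\mu T$. Given a subspace $Z\subseteq X\otimes\F^T$, let $X'$ be the span of $(\mathrm{id}\otimes\eta)(Z)$ over all linear forms $\eta$ on $\F^T$. Then $Z\subseteq X'\otimes\F^T$ and $\widetilde\cm Z=(\cm X')\otimes\F^\mu$. By \eqref{eq:semistable},
\begin{align}
\dim\widetilde\cm Z=\mu\dim\cm X'\geq T\dim X'\geq\dim Z.
\end{align}
Lemma~\ref{lem:ncrank} gives $b\leq\mu T+1$ and an invertible map $\sum_jM_{\xi_j}\otimes\Phi_j$, with $\Phi_j:\F^{Tb}\to\F^{\mu b}$. Define $\phi(\omega\otimes r)=\sum_j\xi_j(\omega)\Phi_jr$. Then \eqref{eq:induced} is the quotient map onto $X\otimes\F^\beta$ followed by this invertible map, so it is onto.
\end{Proof}

We now build the scheme. Choose distinct $\gamma_1,\ldots,\gamma_N\in\F$, and let $v_n=(1,\gamma_n,\ldots,\gamma_n^{s-1})\in E$. Any $s$ of these vectors form a basis. A finite intersection of nonempty Zariski-open sets is nonempty. So one $\phi$ satisfies Lemma~\ref{lem:koszul} for every $E'$ spanned by $s-T$ of the $v_n$. Put
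\begin{align}
L=s\alpha-\binom st\beta=(s-\lambda)\alpha.
\end{align}
The image of $\Psi_\phi$ has codimension at least $L$. Hence there is a surjection $\pi:E\otimes\F^\alpha\to\F^L$ with $\pi\Psi_\phi=0$. Set $\alpha_n=\alpha$, $\beta_{k,I}=\beta$ and
\begin{align}
\Delta_n(a)=\pi(v_n\otimes a).
\end{align}

For a set $I$ of servers, let $v_I$ be the wedge product of the $v_n$, $n\in I$, in increasing order. Let $\epsilon(n,I)=(-1)^{i-1}$ if $n$ is the $i$th smallest element of $I$. For $r=(r_I)_I$, define
\begin{align}
\Gamma_{k,n}(r)=\sum_{I\subseteq S_k:\ |I|=t,\ n\in I}\epsilon(n,I)\,\phi\big(v_{I\setminus\{n\}}\otimes r_I\big).
\end{align}
Condition (C1) is immediate. By the definition of $\partial$,
\begin{align}\label{eq:identity}
\sum_{n\in S_k}v_n\otimes\Gamma_{k,n}(r)=\Psi_\phi\Big(\sum_{I\subseteq S_k:\,|I|=t}v_I\otimes r_I\Big).
\end{align}
Applying $\pi$ gives (C2). Since $(v_n)_{n\in S_k}$ is a basis of $E$ and $\pi$ is onto, (C4) holds.

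For (C3), it suffices to take $|U|=T$. Let $E'$ be spanned by the $v_n$ with $n\in S_k\setminus U$. The $v_I$ with $I\subseteq S_k$ and $|I|=t$ form a basis of $\Lambda^tE$. So, by the choice of $\phi$, the right side of \eqref{eq:identity} takes every value modulo $E'\otimes\F^\alpha$. The left side reduces to $\sum_{n\in U}v_n\otimes\Gamma_{k,n}(r)$, and $(v_n)_{n\in U}$ is a basis of $E/E'$. This gives (C3).

Lemma~\ref{lem:scheme} now yields the rate $\frac{L}{N\alpha}=\frac{s-\lambda}{N}$ and the ratio $\rho=\binom st\frac{\beta}{L}=\frac{\lambda}{s-\lambda}$. The maps $\Delta_n$ do not depend on $G$, and $\alpha$, $\beta$ and $L$ depend only on $(s,t,T)$.

\subsubsection{Illustrative Examples}
\begin{example}[Three replicas, pairwise keys, $T=1$]
Let answers be polynomials in $x$ of degree at most $1$, and let messages be polynomials of degree at most $2$. Let $\Delta_n$ be multiplication by $x-\gamma_n$. For a key symbol $r$ held by servers $i<j$, server $i$ adds $(x-\gamma_j)r$ and server $j$ adds $-(x-\gamma_i)r$. The two terms cancel at the decoder. In each storage set, a server holds two key symbols, and they cover its two answer symbols. The rate is $\frac3{2N}$. If $G$ is the Fano plane, the capacity is $\frac3{14}$ for $t=2$ and $\frac27$ for $t=3$. This is the algebra of product-matrix regenerating codes \cite{RSK}.
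\end{example}

\begin{example}[No collusion]
For $T=1$, the map $\phi$ is explicit. Take $\beta=1$ and $\phi=\Lambda^{t-1}p$, where $p:E\to\F^{s-1}$ deletes the last coordinate. The map $p$ is bijective on the span $E'$ of any $s-1$ of the $v_n$. For $e\notin E'$ and $\omega\in\Lambda^{t-1}E'$, the map \eqref{eq:induced} sends $e\wedge\omega$ to $e\otimes\phi(\omega)$, so it is onto. We get $\alpha=\binom{s-1}{t-1}$ and $L=(t-1)\binom st$ over any field with at least $N$ elements. These are the parameters of determinant codes \cite{EM}.
\end{example}

\begin{example}[Four replicas, pairwise keys, $T=2$]
Take $\alpha=5$ and $\beta=2$, and write $\phi_i=\phi(e_i\otimes\cdot)$. For $E'$ spanned by $e_3$ and $e_4$, the nonzero block columns of \eqref{eq:induced} form the $10\times10$ matrix
\begin{align}
\begin{bmatrix}\phi_2&\phi_3&\phi_4&0&0\\-\phi_1&0&0&\phi_3&\phi_4\end{bmatrix}.
\end{align}
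It is invertible if $\phi_3$ and $\phi_4$ span the first four coordinates, and $\phi_1$ and $\phi_2$ have independent last rows. The rate is $\frac8{5N}$. The same block appears in several positions, which is why Lemma~\ref{lem:koszul} does not follow directly from Hall's matching theorem.
\end{example}

\subsection{Converse Proofs}\label{sec:converse}
Fix any scheme on any hypergraph, and let
\begin{align}
Y_k=(\cw\setminus\{W_k\},\ \cR\setminus R_k,\ \cq).
\end{align}
The answers of the servers outside $S_k$ are functions of $Y_k$. The first lemma adapts standard steps from \cite{SJspir,MU}.

\begin{lemma}\label{lem:local}
Let $|U|\leq T$. For any collection $B$ of messages and keys, $H(A_U^{[\theta]}|B,\cq)$ does not depend on $\theta$. Moreover, for all $k$ and $\theta$,
\begin{align}\label{eq:blind}
I(W_k;A_U^{[\theta]},Y_k)=0.
\end{align}
\end{lemma}

\begin{Proof}
Given $\cq$, the pair $(\cw,\cR)$ keeps its distribution, and $A_U^{[\theta]}$ is a function of this pair that is selected by $Q_U^{[\theta]}$. Thus $H(A_U^{[\theta]}|B,\cq)$ is the expectation of a fixed function of $Q_U^{[\theta]}$. The first claim follows from \eqref{eq:up}.

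The left side of \eqref{eq:blind} equals $H(A_U^{[\theta]}|Y_k)-H(A_U^{[\theta]}|Y_k,W_k)$, so it does not depend on $\theta$ either. Choose $\theta\neq k$, and apply \eqref{eq:dp} with $\mathcal J=\{k\}$. By \eqref{eq:rel}, the view in \eqref{eq:dp} determines $W_\theta$, and hence determines $(A_U^{[\theta]},Y_k)$. This proves \eqref{eq:blind}.
\end{Proof}

We omit the superscript $[\theta]$ when it is clear or irrelevant.

\begin{lemma}\label{lem:edge}
For every $k$ and every $|U|\leq T$,
\begin{align}\label{eq:erase}
\sum_{n\in S_k\setminus U}H(A_n|Y_k)\geq L.
\end{align}
If $|S_k|=s\geq t$, then also
\begin{align}\label{eq:edge}
\sum_{n\in S_k}H(A_n|Y_k)\geq\frac{sL}{s-\lambda},\qquad H(R_k)\geq\frac{\lambda L}{s-\lambda}.
\end{align}
\end{lemma}

\begin{Proof}
By Lemma~\ref{lem:local}, we may take $\theta=k$. Write $S=S_k$ and $Y=Y_k$. Then $W_k$ is a function of $(A_S,Y)$. By \eqref{eq:blind}, $L=I(W_k;A_{S\setminus U}|A_U,Y)$, which gives \eqref{eq:erase}.

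Let $z=H(A_S|Y,W_k)$, so that $H(A_S|Y)=L+z$. Order the key groups of $W_k$, and put
\begin{align}
z_I=I\big(A_S;R_{k,I}\,\big|\,(R_{k,I'})_{I'<I},Y,W_k\big).
\end{align}
Since $A_S$ is a function of $(Y,W_k,R_k)$, we have $\sum_Iz_I=z\leq H(R_k)$. For $U\subseteq S$ with $|U|=T$, let $R_{k}^U$ consist of the keys $R_{k,I}$ with $I\cap U\neq\emptyset$. Then
\begin{align}
H(A_U|Y)&=H(A_U|Y,W_k)\label{eq:c1}\\
&\leq I(A_S;R_k^U|Y,W_k)\label{eq:c2}\\
&\leq\sum_{I:\,I\cap U\neq\emptyset}z_I.\label{eq:c3}
\end{align}
Here \eqref{eq:c1} follows from \eqref{eq:blind}, and \eqref{eq:c2} holds because $A_U$ is a function of $(Y,W_k,R_k^U)$. For \eqref{eq:c3}, expand by the chain rule, and add the missing earlier keys to the conditioning of each term. The keys are independent, so this cannot decrease any term.

Average over all such $U$. By Han's inequality \cite{Han}, the average of $H(A_U|Y)$ is at least $\frac Ts(L+z)$. The average of \eqref{eq:c3} is $\frac T\lambda z$. Therefore $z\geq\frac{\lambda L}{s-\lambda}$ and $H(A_S|Y)=L+z\geq\frac{sL}{s-\lambda}$. This proves \eqref{eq:edge}.
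\end{Proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
The second inequality in \eqref{eq:edge} matches the randomness ratio of Section~\ref{sec:code}, which determines $\rho^*$. Suppose that $G$ is balanced. Summing \eqref{eq:fpm} over $n$ gives $\sum_kw_k=N/s$. Hence
\begin{align}
\sum_{n=1}^NH(A_n)=\sum_{k=1}^Kw_k\sum_{n\in S_k}H(A_n)\geq\frac Ns\cdot\frac{sL}{s-\lambda}.
\end{align}
So no rate exceeds $\frac{s-\lambda}{N}$, and the theorem follows.

\begin{remark}
The formula \eqref{eq:capacity} also holds in a model without message-specific keys. Give an independent key to every $t$-subset of $[N]$. In place of \eqref{eq:dp}, require each undesired $W_k$ to stay secret from a user who also learns the other messages and everything stored outside $S_k$. The converse is unchanged if $R_k$ denotes the keys whose groups lie inside $S_k$. For achievability, use independent parts of each key for different messages.
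\end{remark}

\section{Extension to Arbitrary Hypergraphs}\label{sec:arbitrary}
This section proves Theorem~\ref{thm:approx}. By \eqref{eq:erase}, the vector $d_n=H(A_n)/L$ is feasible in \eqref{eq:Dstar}. This gives the upper bound.

For the lower bound, take a rational optimal solution $d_n=m_n/\kappa$ of \eqref{eq:Dstar}, with integers $m_n$ and $\kappa\geq t-1$. As in \cite{JJ23}, let server $n$ simulate $m_n$ virtual servers. For $|U|\leq T$, the set $S_k\setminus U$ contains at least $\kappa$ virtual servers. Taking $U=\{n\}$ with $n\in S_k$ and $m_n>0$ shows that $S_k$ contains at least $\kappa+1$.

Apply the construction of Section~\ref{sec:code} to all the virtual servers, with $(s,t,T)$ replaced by $(\kappa+1,t,1)$. Each virtual server sends $\alpha$ symbols, and
\begin{align}
L=(\kappa+1)\Big(1-\frac1t\Big)\alpha.
\end{align}
The construction provides a key map for every set of $\kappa+1$ virtual servers, and all these maps are cancelled by the same decoder. For message $k$, let $\Gamma_k$ be the sum of these maps over all such sets inside $S_k$, each applied to its own keys. A key of $t$ virtual servers is needed by at most $t$ real servers of $S_k$, so (C1) can be met. Conditions (C2) and (C4) are inherited.

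For (C3), let $u$ be a virtual server in $U$. Consider a set formed by $u$ and $\kappa$ virtual servers in $S_k\setminus U$. Its key map takes every value at $u$, and it vanishes at all the other virtual servers in $U$. Summing over $u$ gives (C3). By Lemma~\ref{lem:scheme}, the rate is at least
\begin{align}
\frac{L}{\alpha\sum_nm_n}=\frac{\kappa+1}{\kappa}\Big(1-\frac1t\Big)\frac1{D^*}\geq\Big(1-\frac1t\Big)\frac1{D^*}.
\end{align}

For sharpness, let $T=1$ and $S_k=[N]$ for all $k$, with $N\geq t$. Theorem~\ref{thm:main} gives $\mathscr C_{t,1}=1-\frac1t$ and $\mathscr C_{N,1}=1-\frac1N$. Their ratio tends to $1-\frac1t$ as $N$ grows.

\section{SPIR with Non-Colluding Servers}\label{sec:dichotomy}
This section proves Theorem~\ref{thm:dichotomy}. Throughout, $T=1$, so that $\lambda=s/t$ and $\frac s{s-\lambda}=\frac t{t-1}$.

\subsection{Proof for $t\geq s-1$}
By Lemma~\ref{lem:edge}, $d_n=H(A_n)/L$ is feasible in \eqref{eq:lp}, which proves the converse. For achievability, take a rational optimal $d$, and choose $L$ so that each $\alpha_n=d_nL$ is an integer. We show that generic maps $\Delta_n$ over the algebraic closure $\F$ work. It suffices to treat one storage set $S$ at a time, since there are finitely many.

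For $S'\subseteq S$, let $\Delta_{S'}$ be the map $(a_n)_{n\in S'}\mapsto\sum_{n\in S'}\Delta_na_n$. Since $\alpha(S\setminus\{n\})\geq L$, there is a nonempty Zariski-open set $\Omega$ of decoders for which every $\Delta_{S\setminus\{n\}}$, $n\in S$, is onto. On $\Omega$, the kernel $V$ of $\Delta_S$ has dimension $\kappa=\alpha(S)-L$, and it projects onto each $\F^{\alpha_n}$. If $t=s$, let the key be uniform on $V$. Then (C1)--(C4) hold.

Let $t=s-1$, and let $V_n$ be the subspace of $V$ on which the $n$th component vanishes. It has codimension $\alpha_n$ in $V$. Let the key of the group $S\setminus\{n\}$ be uniform on $V_n$, and let $\Gamma_k$ add these keys. Conditions (C1), (C2) and (C4) hold, and (C3) holds provided that
\begin{align}\label{eq:span}
\sum_{n\in S}V_n=V.
\end{align}
All these spaces have constant dimension on $\Omega$, so \eqref{eq:span} is an open condition on $\Omega$. It remains to find one point of $\Omega$ that satisfies it.

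Choose generic subspaces $V_n\subseteq\F^\kappa$ of codimension $\alpha_n\leq\kappa$. The constraint $(s-2)\alpha(S)\geq(s-1)L$ in \eqref{eq:lp} is equivalent to $\sum_{n\in S}(\kappa-\alpha_n)\geq\kappa$. Hence the $V_n$ span $\F^\kappa$. Since $\alpha(S)\geq\kappa$, their intersection is zero. Thus $\F^\kappa$ embeds in $\bigoplus_{n\in S}\F^\kappa/V_n$ and projects onto each summand. Identify $\F^\kappa/V_n$ with $\F^{\alpha_n}$, and let $\Delta_S$ be the map onto the cokernel, which has dimension $L$. This decoder lies in $\Omega$ and satisfies \eqref{eq:span}. Lemma~\ref{lem:scheme} completes the proof of part (a).

\subsection{Proof for $t\leq s-2$}
We reduce from 3-SAT. For a linear scheme with $t=2$, the idea is that each variable splits the message space into two subspaces. Shared keys force these splittings to be compatible, and a nonzero piece of their common refinement gives a satisfying assignment. Forcing pairwise commutation in order to recover a classical assignment is an idea known from constraint system games \cite{Ji}. Our proof uses only entropy inequalities, so it covers all schemes.

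\subsubsection{The Reduction}
Take a formula with $m\geq1$ variables and at most three literals per clause. Introduce $(t-1)m+t$ servers called \emph{hubs}, and two servers $x_i$ and $\bar x_i$ for each variable. A \emph{block} is a single hub or a pair $\{x_i,\bar x_i\}$, so there are $t(m+1)$ blocks. A \emph{frame} is a set of $t$ blocks, at most two of which are pairs. Fix a set $\ch$ of $t-2$ hubs, and one further hub $h$. There are two kinds of messages:
\begin{itemize}
\item for each frame, one message stored on the servers of its blocks;
\item for each clause $C$, viewed as a set of literals, one message stored on $\ch\cup\{h\}\cup C$.
\end{itemize}
Each of these sets has at most $t+2\leq s$ servers. We fill it up to size $s$ with new \emph{padding} servers that store no other message. For fixed $s$ and $t$, the resulting hypergraph $G$ has polynomial size. We identify each frame with its message. We claim that
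\begin{align}
\mathscr C_{t,1}(G)\geq c:=\frac{t-1}{t(m+1)}
\end{align}
if and only if the formula is satisfiable.

Given a satisfying assignment, use only the hubs and the true literals. These are $t(m+1)$ servers, and every storage set contains at least $t$ of them. Keep $t$ of them in each storage set. Theorem~\ref{thm:main}, with $s=t$ and $T=1$, gives the rate $c$.

\subsubsection{From Capacity to an Assignment}
Suppose that $\mathscr C_{t,1}(G)\geq c$, and take a sequence of schemes of rate at least $c-o(1)$. From now on, every entropy is conditioned on $\cq$ and measured in units of $L/(t-1)$. In particular, $H(W_k)=t-1$. The symbols $\approx$, $\lesssim$ and $\gtrsim$ denote relations that hold up to $o(1)$ along the sequence. The instance is fixed, so we may add finitely many such errors.

For a server $n$ and a set $\cf$ of keys, define
\begin{align}
a_n=H(A_n),\qquad g_n(\cf)=H(A_n|\cw,\cR\setminus\cf).
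\end{align}
By Lemma~\ref{lem:local}, these do not depend on $\theta$. We have $a([N])\lesssim t(m+1)$. The function $g_n$ is monotone, is at most $a_n$, and depends only on the keys in $\cf$ that server $n$ holds. It is also subadditive. To see this, let $\cf$ and $\cf'$ be disjoint, and let $B$ consist of $\cw$ and all the other keys. By the independence of the keys,
\begin{align}
g_n(\cf\cup\cf')&=I(A_n;\cf|B)+g_n(\cf')\notag\\
&\leq I(A_n;\cf|B,\cf')+g_n(\cf')=g_n(\cf)+g_n(\cf').
\end{align}

\begin{lemma}\label{lem:tight}
We have $a(X)\approx1$ for every block $X$, and $a_n\approx0$ for every padding server $n$. Moreover, $g_n(R_k)\approx a_n$ for every frame $k$ and every $n\in S_k$.
\end{lemma}

\begin{Proof}
By \eqref{eq:blind}, $H(A_n|Y_k)=g_n(R_k)$. So \eqref{eq:edge} gives
\begin{align}\label{eq:frame}
a(S_k)\geq\sum_{n\in S_k}g_n(R_k)\geq t.
\end{align}
Every frame extends to a partition of the blocks into $m+1$ frames. Indeed, at least $(t-1)m$ hubs lie outside it. So each remaining pair can be given $t-1$ hubs, and the hubs left over split into groups of $t$.

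The storage sets in such a partition are disjoint, and $a([N])\lesssim t(m+1)$. Hence both inequalities in \eqref{eq:frame} are asymptotically tight for every frame. Also, $a_n\approx0$ for every server outside the storage sets of a partition. Every padding server lies outside those of some partition, because each frame shares a block with a different frame, and the clause messages occur in no partition.

Thus the blocks of every frame have total $a$-value $\approx t$. Any $t$ hubs form a frame, and there are more than $t$ hubs, so $a_n\approx1$ for every hub. A frame with one pair $X$ then gives $a(X)\approx1$.
\end{Proof}

\begin{lemma}\label{lem:idle}
Let $k$ be a frame, and let $I\subseteq S_k$ be a key group that misses one of its blocks. Then $g_n(R_{k,I})\approx0$ for every $n$.
\end{lemma}

\begin{Proof}
The non-padding members of $I$ lie in $t-1$ blocks of $k$. Add a hub $f$ outside these blocks to form a frame $\theta$, and consider the retrieval of $W_\theta$. Let $\cn$ consist of $S_\theta\setminus\{f\}$ and all padding servers. Then $I\subseteq\cn$, and $a(\cn)\approx t-1$ by Lemma~\ref{lem:tight}.

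Let $Y'$ be $Y_\theta$ with $R_{k,I}$ removed, if it is present. The answers outside $\cn\cup\{f\}$ are functions of $Y'$. By \eqref{eq:blind}, $(A_f,Y')$ is independent of $W_\theta$. Since $f\notin I$, the tuple $(A_f,Y',W_\theta)$ is a function of $(\cw,\cR\setminus\{R_{k,I}\},\cq)$. Therefore
\begin{align}
t-1=I(W_\theta;A_\cn|A_f,Y')\leq a(\cn)-H(A_\cn|\cw,\cR\setminus\{R_{k,I}\}).
\end{align}
The last entropy is thus $\approx0$. This proves the claim for $n\in\cn$, and the other servers do not hold the key.
\end{Proof}

Let $\cv$ be the set of non-padding servers outside $\ch$. For $F\subseteq\cv$, define
\begin{align}
P_\theta(F)=I\big(W_\theta;A^{[\theta]}_{\cv\setminus F}\big).
\end{align}
This quantity does not increase as $F$ grows. For a block $X\subseteq\cv$ and a set $Z\subseteq\cv\setminus X$, define a set of keys $\cf(Z,X)$ as follows. For each $z\in Z$ and $u\in X$, it contains $R_{k,\ch\cup\{z,u\}}$, where $k$ is the frame formed by the hubs in $\ch$, the block of $z$ and the block $X$.

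\begin{lemma}\label{lem:split}
For every $\theta$, every such $X$ and $Z$, and every $J\subseteq X$,
\begin{align}\label{eq:split}
P_\theta\big(Z\cup(X\setminus J)\big)\approx\sum_{u\in J}\Big(a_u-g_u\big(\cf(Z,X)\big)\Big).
\end{align}
\end{lemma}

\begin{Proof}
Write $\cf=\cf(Z,X)$, $B=(\cw,\cR\setminus\cf)$ and $O=\cv\setminus(Z\cup X)$. The pair $(W_\theta,A_O)$ is a function of $B$.

Fix $z\in Z$, and let $k$ be its frame in the definition of $\cf$. Every key of $R_k$ that $z$ holds either lies in $\cf$ or misses a block of $k$. Subadditivity and Lemmas~\ref{lem:tight} and \ref{lem:idle} therefore give $g_z(\cf)\approx a_z$. Distinct servers in $Z$ hold disjoint subsets of $\cf$, and so do distinct servers in $X$. Hence the answers within each of these two sets are independent given $B$, and
\begin{align}\label{eq:givenB}
H(A_Z|B)\approx a(Z),\qquad H(A_J|B)=\sum_{u\in J}g_u(\cf).
\end{align}

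First apply \eqref{eq:givenB} with $\cv\setminus X$ in the role of $Z$. It gives $H(A_{\cv\setminus X}|W_\theta)\gtrsim a(\cv\setminus X)$. Consequently $P_\theta(X)\approx0$, and by reliability,
\begin{align}\label{eq:indep}
H(A_{[N]})=H(W_\theta)+H(A_{[N]}|W_\theta)\gtrsim t-1+a(\cv\setminus X)\approx a([N]).
\end{align}
Thus all the answers are asymptotically independent.

Return to a general $Z$. We have $I(W_\theta;A_O)\leq P_\theta(X)\approx0$. Let $\cn=[N]\setminus O$, so that $a(\cn)\approx a(Z)+t-1$. By reliability and \eqref{eq:givenB},
\begin{align}
H(A_\cn|W_\theta,A_O)&=H(A_\cn|A_O)-H(W_\theta|A_O)\notag\\
&\lesssim a(Z)\lesssim H(A_\cn|B).
\end{align}
Since $(W_\theta,A_O)$ is a function of $B$, this says that $I(A_\cn;B|W_\theta,A_O)\approx0$. As $J\subseteq\cn$, it follows that $H(A_J|W_\theta,A_O)\approx H(A_J|B)$. Also, $H(A_J|A_O)\approx a(J)$ by \eqref{eq:indep}. The left side of \eqref{eq:split} is therefore
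\begin{align}
I(W_\theta;A_O)+I(W_\theta;A_J|A_O)\approx a(J)-H(A_J|B).
\end{align}
Substituting \eqref{eq:givenB} completes the proof.
\end{Proof}

We now finish the proof of part (b). Taking $X=J=\{h\}$ in Lemma~\ref{lem:split} shows that, for any set $Z$ of literals,
\begin{align}\label{eq:hub}
P_\theta(Z)\approx1-g_h\big(\cf(Z,\{h\})\big).
\end{align}
In particular, $P_\theta(\emptyset)\approx1$. The right side of \eqref{eq:hub} does not depend on $\theta$.

Let $\theta$ be the message of a clause $C$. The only server of $S_\theta$ in $\cv\setminus C$ is $h$. So $A_{\cv\setminus C}$ is a function of $(A_h,Y_\theta)$, and $P_\theta(C)=0$ by \eqref{eq:blind}. By \eqref{eq:hub}, we conclude that $P_\theta(C)\approx0$ for every clause $C$ and every $\theta$.

Next, fix $\theta$ and take $X=\{x_i,\bar x_i\}$ in Lemma~\ref{lem:split}. The right side of \eqref{eq:split} is additive in $J$. Hence, for any set $Z$ of literals disjoint from $X$,
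\begin{align}
P_\theta(Z)\approx P_\theta(Z\cup\{x_i\})+P_\theta(Z\cup\{\bar x_i\}).
\end{align}
Applying this for $i=1,\ldots,m$ in turn gives
\begin{align}\label{eq:sum}
1\approx\sum_\sigma P_\theta(F_\sigma),
\end{align}
where $\sigma$ ranges over all assignments and $F_\sigma$ is the set of literals that $\sigma$ makes false. If the formula were unsatisfiable, every $F_\sigma$ would contain a clause. Every term in \eqref{eq:sum} would then be $\approx0$, which is a contradiction. So the formula is satisfiable, and Theorem~\ref{thm:dichotomy} is proved.

\section{Conclusion}\label{sec:conclusion}
We studied SPIR with message-specific keys, each held by only $t$ of the servers that store the message. On balanced uniform hypergraphs, message replication, key replication and collusion combine into one exact formula, attained by a code that does not depend on the hypergraph. On general hypergraphs, keys held by $t$ servers cost at most a fraction $\frac1t$ of the capacity. For non-colluding servers and $s$-uniform storage, the exact capacity is given by a linear program when $t\geq s-1$, and is NP-hard to compute otherwise.

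Three questions remain. The dichotomy is proved only for $T=1$, and we do not know where its boundary lies under collusion. For $T\geq2$, Lemma~\ref{lem:koszul} gives the existence of $\phi$, and a closed form over a small field would be useful. Finally, our converses use the fact that a message is protected only by keys inside its storage set. They do not apply to the fully-replicated randomness setting of \cite{MU}, which we have not treated.

\begin{thebibliography}{99}
\bibitem{chor} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan. Private information retrieval. \emph{Journal of the ACM}, 45(6), 1998.
\bibitem{SJ17} H.~Sun and S.~A. Jafar. The capacity of private information retrieval. \emph{IEEE Trans. Inf. Theory}, 63(7), 2017.
\bibitem{RTY} N.~Raviv, I.~Tamo, and E.~Yaakobi. Private information retrieval in graph-based replication systems. \emph{IEEE Trans. Inf. Theory}, 66(6), 2020.
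\bibitem{JJ19} Z.~Jia and S.~A. Jafar. On the asymptotic capacity of $X$-secure $T$-private information retrieval with graph based replicated storage. arXiv:1904.05906.
\bibitem{JJ23} H.~Jia and Z.~Jia. The asymptotic capacity of $X$-secure $T$-private linear computation with graph based replicated storage. arXiv:2308.06817.
\bibitem{gertner} Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin. Protecting data privacy in private information retrieval schemes. \emph{J. Comput. Syst. Sci.}, 60(3), 2000.
\bibitem{SJspir} H.~Sun and S.~A. Jafar. The capacity of symmetric private information retrieval. \emph{IEEE Trans. Inf. Theory}, 65(1), 2019.
\bibitem{WS} Q.~Wang and M.~Skoglund. Secure symmetric private information retrieval from colluding databases with adversaries. arXiv:1707.02152.
\bibitem{CLK} J.~Cheng, N.~Liu, and W.~Kang. The capacity of symmetric private information retrieval under arbitrary collusion and eavesdropping patterns. arXiv:2010.08249.
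\bibitem{MU} S.~Meel and S.~Ulukus. The role of common randomness replication in symmetric PIR on graph-based replicated systems. arXiv:2602.16700.
\bibitem{ZS} Y.~Zhao and H.~Sun. Secure summation: Capacity region, groupwise key, and feasibility. arXiv:2205.08458.
\bibitem{Wan} K.~Wan, X.~Yao, H.~Sun, M.~Ji, and G.~Caire. On the information theoretic secure aggregation with uncoded groupwise keys. \emph{IEEE Trans. Inf. Theory}, 70(9), 2024.
\bibitem{You} X.~You, K.~Wan, X.~Zhang, W.~Huang, R.~C. Qiu, and G.~Caire. On secure gradient coding with uncoded groupwise keys. arXiv:2604.12578.
\bibitem{EM} M.~Elyasi and S.~Mohajer. Determinant coding: A novel framework for exact-repair regenerating codes. \emph{IEEE Trans. Inf. Theory}, 62(12), 2016.
\bibitem{DLW} I.~Duursma, X.~Li, and H.-P. Wang. Multilinear algebra for distributed storage. arXiv:2006.08911.
\bibitem{LO} J.~M. Landsberg and G.~Ottaviani. Equations for secant varieties of Veronese and other varieties. \emph{Ann. Mat. Pura Appl.}, 192, 2013.
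\bibitem{FR} M.~Fortin and C.~Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'em. Lothar. Combin.}, 52, 2004.
\bibitem{IQS} G.~Ivanyos, Y.~Qiao, and K.~V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. \emph{Computational Complexity}, 27, 2018. arXiv:1512.03531.
\bibitem{Ram} S.~Ramanan. Holomorphic vector bundles on homogeneous spaces. \emph{Topology}, 5, 1966.
\bibitem{RSK} K.~V. Rashmi, N.~B. Shah, and P.~V. Kumar. Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction. \emph{IEEE Trans. Inf. Theory}, 57(8), 2011.
\bibitem{Han} T.~S. Han. Nonnegative entropy measures of multivariate symmetric correlations. \emph{Information and Control}, 36(2), 1978.
\bibitem{Ji} Z.~Ji. Binary constraint system games and locally commutative reductions. arXiv:1310.3794.
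\end{thebibliography}
\end{document}
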